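\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\AND}{\quad\text{and}\quad}
\newcommand{\arxiv}[1]{\href{https://arxiv.org/abs/#1}{arXiv:#1}}

\title{The expected characteristic polynomial of\\ noisy generalized singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Marcus's finite free process for generalized singular values comes from averaging a polynomial whose leading coefficient is random. We ask what happens if one divides by that coefficient first, which gives the true expected characteristic polynomial of the squared generalized singular values. The initial pair of matrices is arbitrary, with at least as many rows in total as columns, and the noise is i.i.d.\ real ($\beta=1$) or complex ($\beta=2$) Gaussian. We show that this polynomial has only real roots, and that its $j$th root lies between the finite free roots of index $j-2/\beta$ and $j+2/\beta$. We also compute it exactly. It is a mixture of explicit polynomials, weighted by the law of a Markov chain on sets of singular directions of the initial matrix, and $\beta$ enters only as the speed of this chain. The law of the chain is stochastically monotone in the speed, and the limit of infinite speed is the finite free process. A multivariate form of the first result says that volume sampling from such a noisy matrix remains strongly Rayleigh after averaging over the noise.
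\end{abstract}

\section{Introduction}

Let $n_1,n_2,k$ be positive integers with $n=n_1+n_2\geq k$, and let $\F$ be $\R$ ($\beta=1$) or $\C$ ($\beta=2$). Let $G\in\F^{n\times k}$ have independent standard Gaussian entries, with $\E|G_{ij}|^2=1$. For a fixed $D\in\F^{n\times k}$ and $\theta>0$, put
\[
D=\begin{bmatrix}D_1\\ D_2\end{bmatrix},\qquad
M=\begin{bmatrix}M_1\\ M_2\end{bmatrix}=D+\sqrt{\theta}\,G,\qquad
P=\begin{bmatrix}I_{n_1}&0\\0&0\end{bmatrix},
\]
where the blocks have $n_1$ and $n_2$ rows. The squared generalized singular values $\lambda_1,\dots,\lambda_k\in[0,1]$ of the pair $\{M_1,M_2\}$ are the roots of
\[
\det\big[(x-1)M_1^*M_1+xM_2^*M_2\big]=\det\big[M^*(xI-P)M\big].
\]
The leading coefficient $\det[M^*M]$ of this polynomial is random, so there are two ways to average it:
\begin{equation}\label{eq:two}
f_\infty(x)=\frac{\E\det[M^*(xI-P)M]}{\E\det[M^*M]}
\AND
f_\beta(x)=\E\,\frac{\det[M^*(xI-P)M]}{\det[M^*M]}=\E\prod_{i=1}^k(x-\lambda_i).
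\end{equation}
The roots of $f_\infty$, as $\theta$ varies, form the finite free point process of Marcus \cite{marcus}. The expected characteristic polynomial of the points $\lambda_i$, however, is $f_\beta$. This distinction does not arise for the Hermitian eigenvalues and the singular values treated in \cite{marcus}, where the polynomials are monic to begin with. We ask three questions about it.
\begin{description}
\item[1. Real roots:] Is $f_\beta$ real-rooted? If so, how far can its roots be from those of $f_\infty$?
\item[2. An exact formula:] Can $f_\beta$ be computed for every $D$ and $\theta$?
\item[3. Dependence on $\beta$:] Unlike $f_\infty$, the polynomial $f_\beta$ depends on the field. Is there a natural function of $\beta>0$ that passes through $f_1$ and $f_2$ and tends to $f_\infty$?
\end{description}

For \textbf{1.}, we show that $f_1$ and $f_2$ are real-rooted for every $D$ and $\theta$, and that the ordered roots satisfy
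\[
r_{j-2/\beta}(f_\infty)\leq r_j(f_\beta)\leq r_{j+2/\beta}(f_\infty)
\]
(Theorems~\ref{thm:stable} and~\ref{thm:interlace}). So the order of averaging costs at most one index over $\C$ and two over $\R$, however badly conditioned $D$ is.

The answer to \textbf{2.} uses a singular value decomposition $D=\sum_{i=1}^k\sqrt{\omega_i}\,u_iv_i^*$. For $S\subseteq[k]$ of size $s$, let $P[S]=(u_i^*Pu_j)_{i,j\in S}$ and
\begin{equation}\label{eq:chi}
\chi_S(x)=\frac{(n-k)!}{(n-s)!}\;x^{k-n_1}(x-1)^{k-n_2}\;\partial_x^{\,k-s}\Big\{x^{n_1-s}(x-1)^{n_2-s}\det\big[xI-P[S]\big]\Big\}.
\end{equation}
These are monic polynomials of degree $k$. At one extreme, $\chi_\emptyset$ is a Jacobi polynomial. At the other, if $D$ has rank $k$, the roots of $\chi_{[k]}$ are the initial points. Now let a random set $S_t\subseteq[k]$ start from $S_0=\emptyset$ and move at the following rates per unit of $\log t$:
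\begin{equation}\label{eq:rates}
\text{each $i\notin S$ joins at rate }\frac{\beta}{2}\,t\,\omega_i,
\qquad
\text{each $i\in S$ leaves at rate }\frac{\beta}{2}\,(n-|S|+1).
\end{equation}
Theorem~\ref{thm:chain} says that, for $\beta=1,2$,
\begin{equation}\label{eq:main}
f_\beta=\E\,\chi_{S_{1/\theta}}.
\end{equation}

This also answers \textbf{3.} In \eqref{eq:rates} the parameter $\beta$ is only a speed, so the right side of \eqref{eq:main} makes sense for all $\beta>0$. The chain lags behind its moving equilibrium, and the equilibrium mixture of the $\chi_S$ is exactly $f_\infty$. We show that the law of $S_t$ increases stochastically with $\beta$ and converges to this equilibrium. When $n\geq 2k-1$, the error is $O(1/\beta)$ uniformly in $D$ and $\theta$ (Theorem~\ref{thm:mono}).

Section~\ref{sec:denominator} writes $f_\beta$ as a mixture of finite free polynomials, and Section~\ref{sec:ode} derives a differential equation for the weights. That equation gives both the real roots (Section~\ref{sec:roots}) and the chain (Section~\ref{sec:chain}). Section~\ref{sec:beta} treats the dependence on $\beta$ and compares it with the experiments in \cite{marcus}. Section~\ref{sec:conclusion} lists what remains open.

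\subsection{Conventions}

Throughout, $m=2/\beta$ and $t=1/\theta$. Thus a standard Gaussian matrix over $\F$ has density proportional to $e^{-\|G\|^2/m}$, where $\|\cdot\|$ is the Frobenius norm. For $\beta=1,2$ we also set $N=n+m$.

We fix the singular value decomposition of $D$, extend $u_1,\dots,u_k$ to an orthonormal basis $u_1,\dots,u_n$ of $\F^n$, and set $\omega_i=0$ for $i>k$. For an $n\times n$ matrix $Y$ and $T\subseteq[n]$ we write $Y[T]=(u_i^*Yu_j)_{i,j\in T}$. Subscripts refer to the standard basis: $Z_T$ consists of the rows of $Z$ indexed by $T$, and $Z_{T,T}$ is a principal submatrix. Empty determinants equal $1$. We write $z^S=\prod_{i\in S}z_i$ and $\omega(S)=\sum_{i\in S}\omega_i$, and we use $S+i$ and $S-i$ for adding and removing an element.

If $f$ has degree $k$ and all its roots lie in $[0,1]$, then $r_j(f)$ is its $j$th smallest root. We set $r_j(f)=0$ for $j<1$ and $r_j(f)=1$ for $j>k$.

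\subsection{Some earlier work}

When $D=0$ the $\lambda_i$ form a Jacobi ensemble, and both polynomials in \eqref{eq:two} are the same Jacobi polynomial \cite{aomoto,marcus}. When $D_2=0$ the joint density is a hypergeometric function of two matrix arguments \cite{james}. In the complex case this gives a biorthogonal ensemble, whose expected characteristic polynomial can be studied through multiple orthogonality \cite{df}. For general $D$ (the doubly noncentral case) the classical formulas are infinite series of invariant polynomials \cite{davis}. We know of no earlier real-rootedness theorem for $f_\beta$, or finite formula for it, in that generality.

For Hermitian eigenvalues and singular values, $\beta$-ensembles are available and their limits as $\beta\to\infty$ are known to be described by finite free probability; see, for example, \cite{gm,ntw}. Marcus \cite[Section 7]{marcus} asks how to justify such a correspondence when no function of $\beta$ is at hand. His simulations also suggest monotonicity in $\beta$ and a majorization between the roots and the mean points. Hu, Song and Wu \cite{hsw} recently proved the majorization for the squared singular values of a shifted real square Gaussian matrix. We will see that it fails for generalized singular values.

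The polynomial $f_\infty$ is the expected characteristic polynomial under the law of $M$ reweighted by $\det[M^*M]$. This reweighting appears in \cite{hsw}. It is also used in randomized linear algebra, where it cancels the denominator and so makes expectations computable \cite{dwh}. Our results concern the law without the reweighting.

\subsection{Some remarks}

The real-rootedness of $f_\infty$ comes from the independence of the columns of $M$, as in the theory of mixed characteristic polynomials \cite{mss2}. The denominator in $f_\beta$ couples all the columns, so that argument does not apply. We remove the denominator with a Gaussian integral over $k\times(2/\beta)$ matrices, and this is why $2/\beta$ appears in the interlacing.

Several of the remaining ingredients are borrowed. First order systems of Knizhnik--Zamolodchikov type are known for spherical functions \cite{matsuo}, and a system of rank $2^k$ is known for the matrix confluent hypergeometric function \cite{hntt}. Lemma~\ref{lem:ode} is an equation of this kind, for which we give a direct proof. We use it as Borcea, Br\"and\'en and Liggett \cite{bbl} use the symmetric exclusion process. The passage from stable polynomials to sums of principal minors follows \cite{ao,bksss}, and the comparison of roots is an interlacing families argument \cite{mss1}.

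\section{Removing the denominator}\label{sec:denominator}

We begin with the numerator alone, for which the following computation is standard.

\begin{lemma}\label{lem:square}
If $B$ is a fixed $k\times k$ matrix and $G$ is a $k\times k$ standard Gaussian matrix, then
\[
\E\,|\det[B+G]|^2=\sum_{S\subseteq[k]}(k-|S|)!\,\det[B_SB_S^*].
\]
\end{lemma}

\begin{proof}
Expand the determinant according to the set $S$ of rows taken from $B$. The terms are orthogonal in $L^2$, since for two different sets some Gaussian row occurs in only one of the two terms. The squared modulus of the term indexed by $S$ is $\det[B_SB_S^*]$ times the squared distances of the successive Gaussian rows from the span of the earlier rows. If $B_S$ has full rank, these have conditional means $k-|S|,\dots,1$.
\end{proof}

For $\zeta\in[0,\infty)^k$, let $D_\zeta=\sum_i\sqrt{\zeta_i}\,u_iv_i^*$, and for an $n\times n$ matrix $Y$ let
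\[
F_\zeta(Y)=\E\det[(D_\zeta+G)^*Y(D_\zeta+G)].
\]
Both polynomials in \eqref{eq:two} are unchanged by scaling $M$, so we may take $M=D_{t\omega}+G$. In particular, $f_\infty$ is a positive multiple of $F_{t\omega}(xI-P)$.

For the computations in this section we choose coordinates in which the $u_i$ and the $v_i$ are the standard bases. This does not change the law of $G$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
\det[M^*YM]=\sum_{|T|=|T'|=k}\overline{\det M_T}\;\det Y_{T,T'}\;\det M_{T'}.
\end{equation}
Let $E$ be an $n\times n$ diagonal matrix of signs and let $E'$ be its upper $k\times k$ corner. The map $M\mapsto EME'$ preserves the law of $M=D_\zeta+G$ and the value of $\det[M^*M]$. It multiplies the $(T,T')$ term of \eqref{eq:CB} by $\prod_{i\in T\triangle T'}E_{ii}$. Hence the terms with $T\neq T'$ have mean zero, whether or not we divide by $\det[M^*M]$. Lemma~\ref{lem:square} now gives
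\begin{equation}\label{eq:F}
F_\zeta(Y)=\sum_{T\subseteq[n],\,|T|=k}\det Y[T]\sum_{S\subseteq T\cap[k]}(k-|S|)!\,\zeta^S.
\end{equation}

To describe the effect of the denominator, let $Q\in\F^{N\times m}$ be uniformly distributed subject to $Q^*Q=I_m$, and let $R=QQ^*$. For $J\subseteq[N]$ with $|J|=m$, and for $S\subseteq[k]$, define
\begin{equation}\label{eq:bc}
e_t=\exp\Big(-\frac tm\sum_i\omega_iR_{ii}\Big),\qquad
b_t(J)=\E\big\{e_t\,|\det Q_J|^2\big\},\qquad
c_t(S)=\sum_{J\cap S=\emptyset}b_t(J).
\end{equation}
Since $\det[I-R_{S,S}]=\det[I_m-Q_S^*Q_S]=\det[Q_{[N]\setminus S}^*Q_{[N]\setminus S}]$, the Cauchy--Binet formula gives
\begin{equation}\label{eq:c}
c_t(S)=\E\big\{e_t\det[I-R_{S,S}]\big\}.
\end{equation}
Finally, let $\zeta(J)$ be the vector $(t\omega_1,\dots,t\omega_k)$ with the coordinates in $J$ replaced by $0$.

\begin{theorem}\label{thm:mixture}
For $\beta=1,2$ and every $n\times n$ matrix $Y$,
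\[
\E\,\frac{\det[M^*YM]}{\det[M^*M]}=\frac{(n-k)!}{n!}\sum_{J\subseteq[N],\,|J|=m}b_t(J)\,F_{\zeta(J)}(Y).
\]
In particular, $f_\beta$ is a convex combination of the finite free polynomials of the matrices obtained from $D$ by setting at most $2/\beta$ singular values to zero.
\end{theorem}

\begin{proof}
Write $A=D_{t\omega}$. Since $\sum_Jb_t(J)\zeta(J)^S=(t\omega)^Sc_t(S)$, it suffices by \eqref{eq:CB} and \eqref{eq:F} to show that
\begin{equation}\label{eq:PT}
\E\,\frac{|\det M_T|^2}{\det[M^*M]}=\frac{(n-k)!}{n!}\sum_{S\subseteq T\cap[k]}(k-|S|)!\,(t\omega)^S\,c_t(S).
\end{equation}
Because $\beta m/2=1$, we have
\[
\frac{1}{\det[M^*M]}=\text{const}\cdot\int_{\F^{k\times m}}e^{-\|MX\|^2/m}\,dX.
\]
Fix $X$, put $\Sigma=(I+XX^*)^{-1}$, and substitute $M=M'\Sigma^{1/2}$ in the integral over $M$. Then
\[
\|M-A\|^2+\|MX\|^2=\|M'-A\Sigma^{1/2}\|^2+\Tr[A^*A(I-\Sigma)].
\]
The Jacobian is $(\det\Sigma)^{n/m}$, and $|\det M_T|^2=|\det M'_T|^2\det\Sigma$. So the left side of \eqref{eq:PT} is a constant, depending only on $n,k,\beta$, times
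\begin{equation}\label{eq:Xint}
\int(\det\Sigma)^{N/m}\,e^{-\Tr[A^*A(I-\Sigma)]/m}\;\E\big|\det(A\Sigma^{1/2}+G)_T\big|^2\,dX.
\end{equation}
By Lemma~\ref{lem:square}, the inner expectation is $\sum_{S\subseteq T\cap[k]}(k-|S|)!\,(t\omega)^S\det\Sigma_{S,S}$.

We claim that if $X$ has density proportional to $(\det\Sigma)^{N/m}$, then $I-\Sigma$ has the law of $R_{[k],[k]}$. To see this, realize $R$ as $Z(Z^*Z)^{-1}Z^*$ with $Z$ an $N\times m$ standard Gaussian matrix. Let $Z_1$ be its first $k$ rows and $Z_2$ the other $N-k\geq m$ rows, and put $V=Z_2^*Z_2$ and $X=Z_1V^{-1/2}$. Given $V$, the density of $X$ is a constant times $(\det V)^{k/m}e^{-\Tr[VX^*X]/m}$. The matrix $V$ has the Wishart density, proportional to $(\det V)^{(N-k-m+1)/m-1}e^{-\Tr V/m}$. Integrating out $V$ shows that $X$ has density proportional to $\det[I+X^*X]^{-N/m}=(\det\Sigma)^{N/m}$. Moreover,
\begin{equation}\label{eq:RX}
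R_{[k],[k]}=X(I+X^*X)^{-1}X^*=I-\Sigma,
\end{equation}
which proves the claim.

Comparing \eqref{eq:Xint} with \eqref{eq:c} now gives \eqref{eq:PT} up to a constant that does not depend on $D$. For $D=0$ both sides equal $1/\binom nk$.
\end{proof}

\section{A differential equation for the weights}\label{sec:ode}

The weights $b_t$ evolve like $m$ particles that perform symmetric exclusion on the complete graph on $[N]$ and are killed at site $i$ at a rate proportional to $t\omega_i$.

\begin{lemma}\label{lem:ode}
For $\beta=1,2$ we have $b_0(J)=1/\binom Nm$ and
\begin{equation}\label{eq:ode}
m\,t\,\partial_t b_t(J)=\sum_{i\in J}\sum_{j\in[N]\setminus J}\big(b_t(J-i+j)-b_t(J)\big)-t\,\omega(J)\,b_t(J).
\end{equation}
\end{lemma}

\begin{proof}
The value at $t=0$ follows from symmetry and $\sum_J|\det Q_J|^2=1$. Let $q_1,\dots,q_N$ be the rows of $Q$, so that $R_{ij}=q_iq_j^*$. Put $\psi=\det Q_J$. For $i\in J$ and $j\notin J$, let $\psi_{ij}$ be the same determinant with the row $q_i$ replaced by $q_j$.

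For $\alpha\in\F$ with $|\alpha|=1$, the law of $Q$ is invariant under
\[
(q_i,q_j)\mapsto(q_i\cos\varphi+\alpha q_j\sin\varphi,\;q_j\cos\varphi-\bar\alpha q_i\sin\varphi).
\]
The derivatives at $\varphi=0$ are
\[
\dot\psi=\alpha\psi_{ij},\qquad \dot\psi_{ij}=-\bar\alpha\psi,\qquad \dot R_{ii}=-\dot R_{jj}=\bar\alpha R_{ij}+\alpha R_{ji}.
\]
Differentiating the constant quantity $\E\{e_t\,\alpha\psi_{ij}\bar\psi\}$ therefore gives
\[
b_t(J-i+j)-b_t(J)=\frac tm(\omega_i-\omega_j)\,\E\big\{e_t\,(R_{ij}+\alpha^2R_{ji})\,\psi_{ij}\bar\psi\big\}.
\]
In the real case ($m=2$) take $\alpha=1$. In the complex case ($m=1$) average over $\alpha^2=\pm1$. Either way,
\begin{equation}\label{eq:ward}
b_t(J-i+j)-b_t(J)=t(\omega_i-\omega_j)\,\E\big\{e_t\,R_{ij}\psi_{ij}\bar\psi\big\}.
\end{equation}

Next we use the two identities
\[
\sum_{j\notin J}R_{ij}\psi_{ij}=(1-R_{ii})\psi\AND\sum_{i\in J}R_{ij}\psi_{ij}=R_{jj}\psi.
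\]
The first comes from substituting $q_i=\sum_jR_{ij}q_j$ (that is, $Q=RQ$) into $\psi$. The second comes from multiplying Cramer's rule $\psi q_j=\sum_{i\in J}\psi_{ij}q_i$ by $q_j^*$. Summing \eqref{eq:ward} over $i\in J$ and $j\notin J$ thus gives
\[
t\,\E\Big\{e_t|\psi|^2\Big(\omega(J)-\sum_l\omega_lR_{ll}\Big)\Big\}=t\,\omega(J)b_t(J)+m\,t\,\partial_tb_t(J)
\]
on the right side, as required.
\end{proof}

\section{Real roots}\label{sec:roots}

A polynomial is \emph{stable} if it has no zero with all variables in the open upper half plane. A real stable polynomial in one variable is real-rooted. A probability measure on sets is \emph{strongly Rayleigh} if its generating polynomial is stable. We need the following known facts; parts (a) and (b) can be found in \cite{wagner}, part (c) is due to Lieb and Sokal \cite{ls}, and part (d) is \cite[Theorem 4.20]{bbl}.

\begin{theorem}\label{thm:tools}
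\begin{enumerate}
\item[(a)] The class of polynomials that are stable or zero is closed under limits of bounded degree. It is also closed under replacing variables by real affine forms whose linear coefficients are nonnegative.
\item[(b)] If the $A_i$ are positive semidefinite Hermitian matrices, then $\det[\sum_iz_iA_i]$ is stable or zero.
\item[(c)] If $p$ and $q$ are stable and $p$ is homogeneous, then $p(\partial)q$ is stable or zero.
\item[(d)] If $p$ is stable and multiaffine, $\tau$ exchanges two variables and $0\leq a\leq1$, then $ap+(1-a)\tau p$ is stable.
\end{enumerate}
\end{theorem}

\subsection{Stability}

Call a family of nonnegative numbers $a(J)$, indexed by the $m$-subsets of $[N]$, \emph{stable} if the polynomial $\sum_Ja(J)z^{[N]\setminus J}$ is stable.

\begin{lemma}\label{lem:bstable}
The family $b_t$ is stable for every $t\geq0$.
\end{lemma}

\begin{proof}
The polynomial of $b_0$ is a multiple of $(\sum_i\partial_i)^mz^{[N]}$, so it is stable. For $0<\varepsilon<t$, let $\Phi_{\varepsilon,t}$ be the solution operator of the linear equation \eqref{eq:ode} from time $\varepsilon$ to time $t$. The right side of \eqref{eq:ode} is the sum of the operators $\tau-1$, over all transpositions $\tau$ of $[N]$, and multiplication by $-t\omega(J)$. By the Lie product formula, $\Phi_{\varepsilon,t}$ is a limit of products of maps of the two forms
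\[
e^{\delta(\tau-1)}=\frac{1+e^{-2\delta}}2+\frac{1-e^{-2\delta}}2\,\tau
\AND
a(J)\mapsto e^{-\delta\omega(J)}a(J),\qquad\delta\geq0.
\]
The first preserves stability by Theorem~\ref{thm:tools}(d). Up to a positive constant, the second is the substitution $z_i\mapsto e^{\delta\omega_i}z_i$. Hence $\Phi_{\varepsilon,t}b_0$ is stable or zero. Both maps are also contractions in $\ell^1$, so
\[
\|b_t-\Phi_{\varepsilon,t}b_0\|_1=\|\Phi_{\varepsilon,t}(b_\varepsilon-b_0)\|_1\leq\|b_\varepsilon-b_0\|_1\to0\qquad(\varepsilon\to0).
\]
Since $b_t\neq0$, it is stable.
\end{proof}

\begin{lemma}\label{lem:lift}
If the family $a$ is stable, then $\sum_Ja(J)F_{\zeta(J)}(\diag y)$ is a stable polynomial in $y_1,\dots,y_n$. Also, $F_\zeta(\diag y)$ is stable for every $\zeta\in[0,\infty)^k$.
\end{lemma}

\begin{proof}
Take new variables $\xi_1,\dots,\xi_n$ with sum $\sigma$. In $\sum_Ja(J)z^{[N]\setminus J}$, substitute $z_i=\sigma+t\omega_i\xi_i$ for $i\leq k$ and $z_i=\sigma$ for $i>k$. Each monomial has $n$ factors, so the result is $\sigma^{n-k}g(\xi)$, where
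\[
g(\xi)=\sum_Ja(J)\prod_{i=1}^k\big(\sigma+\zeta_i(J)\xi_i\big).
\]
Thus $g$ is stable and homogeneous of degree $k$. For $S\subseteq T$ and $|T|=k$, the coefficient of $\xi^T$ in $\xi^S\sigma^{k-|S|}$ is $(k-|S|)!$. So by Theorem~\ref{thm:tools}(c), the nonzero homogeneous polynomial
\[
q(z)=g(\partial)\{z_1\cdots z_n\}=\sum_{|T|=k}z^{[n]\setminus T}\sum_Ja(J)\sum_{S\subseteq T\cap[k]}(k-|S|)!\,\zeta(J)^S
\]
is stable. Apply $q(\partial_z)$ to the stable polynomial
\[
\det\Big[\sum_{i=1}^nz_iu_iu_i^*+\diag y\Big]=\sum_{T\subseteq[n]}z^{[n]\setminus T}\det\big[(\diag y)[T]\big]
\]
and set $z=0$. By \eqref{eq:F} the result is the polynomial in the statement. It is stable or zero, and it is positive at $y=(1,\dots,1)$.

For the last assertion, take $t\omega=\zeta$ and let $a$ be supported on $J=\{n+1,\dots,N\}$.
\end{proof}

\emph{Volume sampling} from $M$ chooses a set $T$ of $k$ rows with probability $|\det M_T|^2/\det[M^*M]$. For a fixed $M$ this is a determinantal measure, and hence strongly Rayleigh. Mixtures of such measures are in general not strongly Rayleigh, but the Gaussian mixture is.

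\begin{theorem}\label{thm:stable}
Let $\beta\in\{1,2\}$, $D\in\F^{n\times k}$ and $\theta>0$. The probability measure
\[
T\mapsto\E\,\frac{|\det M_T|^2}{\det[M^*M]}
\]
on the $k$-subsets of $[n]$ is strongly Rayleigh. All roots of $f_\beta$ are real and lie in $[0,1]$.
\end{theorem}

\begin{proof}
The generating polynomial of the measure is $\E\{\det[M^*(\diag y)M]/\det[M^*M]\}$. It is stable by Theorem~\ref{thm:mixture} and Lemmas~\ref{lem:bstable} and~\ref{lem:lift}. Setting $y_i=x-1$ for $i\leq n_1$ and $y_i=x$ for $i>n_1$ gives $f_\beta$, which is therefore real-rooted. By \eqref{eq:F} it is a positive combination of the polynomials $\det[xI-P[T]]$. These have their roots in $[0,1]$, so they have a common sign at each real point outside it.
\end{proof}

\begin{remark}
Since $D$ is arbitrary and the noise is rotation invariant, the first assertion holds in every orthonormal basis of $\F^n$. So for any Hermitian $H$ over $\F$, the compression of $H$ to the column space of $M$ has a real-rooted expected characteristic polynomial.
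\end{remark}

\subsection{Comparison with the finite free roots}

We use the standard criterion for a common interlacing \cite{dedieu,mss1}.

\begin{theorem}\label{thm:common}
Let $f$ and $g$ have degree $k$ and positive leading coefficients, and suppose that all their convex combinations are real-rooted. Then $r_j(f)\leq r_{j+1}(g)$ and $r_j(g)\leq r_{j+1}(f)$ for $1\leq j<k$. Moreover, $r_j(f+g)$ lies between $r_j(f)$ and $r_j(g)$ for $1\leq j\leq k$.
\end{theorem}

\begin{theorem}\label{thm:interlace}
Let $\beta\in\{1,2\}$, $D\in\F^{n\times k}$ and $\theta>0$. Then for $1\leq j\leq k$,
\[
r_{j-2/\beta}(f_\infty)\leq r_j(f_\beta)\leq r_{j+2/\beta}(f_\infty).
\]
\end{theorem}

\begin{proof}
Write $p_\zeta(x)=F_\zeta(xI-P)$. As in the previous proof, $p_\zeta$ has degree $k$, a positive leading coefficient, and all its roots in $[0,1]$. The same holds for $\sum_Ja(J)p_{\zeta(J)}$ whenever $a$ is stable.

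By \eqref{eq:F}, $p_\zeta$ is affine in each coordinate of $\zeta$. If $\zeta$ and $\zeta'$ differ in one coordinate, then every convex combination of $p_\zeta$ and $p_{\zeta'}$ has the form $p_{\zeta''}$, and Theorem~\ref{thm:common} gives $r_{j-1}(p_\zeta)\leq r_j(p_{\zeta'})\leq r_{j+1}(p_\zeta)$. Since $\zeta(J)$ differs from $t\omega$ in at most $m$ coordinates,
\[
r_j(p_{\zeta(J)})\in I_j:=[r_{j-m}(f_\infty),\,r_{j+m}(f_\infty)]\qquad\text{for all }J.
\]

We now show that $r_j(\sum_Ja(J)p_{\zeta(J)})\in I_j$ for every stable $a$, by induction on the size of the support of $a$. A support of size one has just been treated. Otherwise, choose an index $i$ that lies in some but not all sets of the support, and split $a=a'+a''$ according to whether $i\in J$. Rescaling $z_i$ and taking limits shows that every convex combination of $a'$ and $a''$ is stable. By Theorem~\ref{thm:common}, the $j$th root for $a$ lies between those for $a'$ and $a''$, which completes the induction. Taking $a=b_t$ proves the theorem.
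\end{proof}

\section{The Markov chain}\label{sec:chain}

For a function $\phi$ on the subsets of $[k]$, define
\[
L_t\phi(S)=\sum_{i\in[k]\setminus S}t\omega_i\big(\phi(S+i)-\phi(S)\big)+(n-|S|+1)\sum_{i\in S}\big(\phi(S-i)-\phi(S)\big).
\]
For any $\beta>0$, the chain \eqref{eq:rates} has generator $L_t/(mt)$ in the time $t$. It stays at $\emptyset$ for an exponential time of rate $\omega([k])/m$, and after that its rates are bounded, so it is well defined. Let $w^\beta_t$ be the law of $S_t$, and write $\mu(\phi)$ for the mean of $\phi$ under $\mu$. Then
\begin{equation}\label{eq:forward}
m\,t\,\partial_t\,w^\beta_t(\phi)=w^\beta_t(L_t\phi)\quad(t>0),\qquad \lim_{t\to0}w^\beta_t=\delta_\emptyset.
\end{equation}
This problem has only one solution, because the $\ell^1$ distance between two solutions is nonincreasing in $t$ and tends to $0$ as $t\to0$.

The generator $L_t$ is reversible with respect to
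\[
\rho_t(S)=\frac{(n-|S|)!}{n!}\,(t\omega)^S,
\]
since $t\omega_i\,\rho_t(S)=(n-|S|)\,\rho_t(S+i)$ for $i\notin S$. Let $w^\infty_t$ be $\rho_t$ normalized to have mass $1$. It is the only stationary law of $L_t$, as $\emptyset$ can be reached from every state.

\begin{lemma}\label{lem:chi}
The polynomial $\chi_S$ is the average of $\det[xI-P[T]]$ over the sets $T$ with $S\subseteq T\subseteq[n]$ and $|T|=k$.
\end{lemma}

\begin{proof}
Let $P'=I-P$. We have $\det[xI-P]=(x-1)^{n_1}x^{n_2}$ and $(xI-P)^{-1}=(xI-P')/(x(x-1))$. So Jacobi's formula for complementary minors gives, for every $T\subseteq[n]$,
\[
\det\big[xI-P'[T^c]\big]=x^{n_1-|T|}(x-1)^{n_2-|T|}\det\big[xI-P[T]\big].
\]
In particular, the expression in braces in \eqref{eq:chi} is $\det[xI-P'[S^c]]$. Its derivative of order $k-s$ is $(k-s)!\sum_T\det[xI-P'[T^c]]$, where $T$ runs over the $\binom{n-s}{k-s}$ sets in the statement. Applying the identity to each term finishes the proof.
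\end{proof}

\begin{theorem}\label{thm:chain}
Let $D\in\F^{n\times k}$, $\theta>0$ and $t=1/\theta$. For $\beta\in\{1,2,\infty\}$,
\begin{equation}\label{eq:chainformula}
f_\beta=\sum_{S\subseteq[k]}w^\beta_t(S)\,\chi_S.
\end{equation}
For $\beta=1,2$ the weights are $w_t^\beta(S)=\rho_t(S)c_t(S)$.
\end{theorem}

\begin{proof}
By \eqref{eq:F} and Lemma~\ref{lem:chi},
\[
F_\zeta(xI-P)=\sum_{S\subseteq[k]}\frac{(n-|S|)!}{(n-k)!}\,\zeta^S\chi_S(x).
\]
Taking $\zeta=t\omega$ proves the case $\beta=\infty$, which is a rewriting of the formula in \cite{marcus}. For $\beta=1,2$, Theorem~\ref{thm:mixture} gives $f_\beta=\sum_S\rho_t(S)c_t(S)\chi_S$. It remains to show that $\rho_tc_t$ solves \eqref{eq:forward}. The initial condition holds because $c_0(\emptyset)=1$.

Fix $S$ of size $s$ and sum \eqref{eq:ode} over the sets $J$ that miss $S$. Exchanges between two such sets cancel. Each $J$ that misses $S$ has $ms$ neighbors $J-i+j$ that meet $S$. Each $J$ with $J\cap S=\{i\}$ has $N-s-(m-1)=n-s+1$ neighbors that miss $S$, and these sets have total weight $c_t(S-i)-c_t(S)$. Finally, for $i\in[k]\setminus S$, the sets that miss $S$ and contain $i$ have total weight $c_t(S)-c_t(S+i)$. Altogether,
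\[
m\,t\,\partial_tc_t(S)=L_tc_t(S)-ms\,c_t(S).
\]
Since $t\,\partial_t\rho_t(S)=s\rho_t(S)$, the last term disappears from the equation for the product: $mt\,\partial_t(\rho_tc_t)=\rho_tL_tc_t$. By reversibility, $\sum_S\rho_t\,(L_tc_t)\,\phi=\sum_S\rho_t\,c_t\,L_t\phi$, and this is \eqref{eq:forward}.
\end{proof}

For all other $\beta>0$ we take \eqref{eq:chainformula} as the definition of $f_\beta$.

\begin{remark}
When $k=1$ there is a natural model for every $\beta$, and it agrees with this definition. Let $\lambda=X_1/(X_1+X_2)$, where the $X_i$ are independent noncentral chi-square variables with $\beta n_i$ degrees of freedom and noncentrality $\beta t\|D_i\|^2$. Writing them as Poisson mixtures gives
\[
\E\lambda=W\,\frac{n_1}{n}+(1-W)\,u_1^*Pu_1,\qquad W=\E\,\frac{n}{n+mK},
\]
where $K$ is Poisson with mean $t\omega_1/m$. Differentiating the Poisson weights gives $mt\,\partial_tW=n(1-W)-t\omega_1W$, so $W=w_t^\beta(\emptyset)$.
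\end{remark}

\section{Dependence on $\beta$}\label{sec:beta}

\subsection{Monotonicity and the limit}

Call $\phi$ \emph{increasing} if $\phi(S)\leq\phi(S')$ whenever $S\subseteq S'$, and write $\mu\preceq\nu$ if $\mu(\phi)\leq\nu(\phi)$ for all increasing $\phi$.

\begin{lemma}\label{lem:compare}
Let $0<\beta<\infty$. Let $(\mu_t)_{t>0}$ be a continuously differentiable family of probability measures that tends to $\delta_\emptyset$ as $t\to0$. If $mt\,\partial_t\mu_t(\phi)\leq\mu_t(L_t\phi)$ for all increasing $\phi$ and all $t$, then $\mu_t\preceq w^\beta_t$ for all $t$.
\end{lemma}

\begin{proof}
The rate at which an index joins does not depend on the set, and the rate at which it leaves is smaller for larger sets. So two copies of the chain started from $S\subseteq S'$ can be coupled to stay nested. Hence, for increasing $\phi$ and $0<r\leq t$, the function $\phi_r(S)=\E\{\phi(S_t)\mid S_r=S\}$ is increasing. It satisfies $mr\,\partial_r\phi_r=-L_r\phi_r$. Therefore $\mu_r(\phi_r)$ is nonincreasing in $r$, while $w^\beta_r(\phi_r)$ is constant. Their difference tends to $0$ as $r\to0$, so it is at most $0$ at $r=t$.
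\end{proof}

We also need the FKG inequality \cite{fkg}: if a probability measure on sets satisfies $\mu(S\cup S')\mu(S\cap S')\geq\mu(S)\mu(S')$, then increasing functions have nonnegative covariance. It applies to $w^\infty_t$ because the factorial is log-convex.

\begin{theorem}\label{thm:mono}
Let $n\geq k$, and let $D$ and $t>0$ be arbitrary.
\begin{enumerate}
\item[(a)] If $0<\beta'\leq\beta\leq\infty$ and $0<t'\leq t$, then $w^{\beta'}_{t'}\preceq w^\beta_t$.
\item[(b)] As $\beta\to\infty$ we have $w_t^\beta\to w_t^\infty$, and hence $f_\beta\to f_\infty$.
\item[(c)] Suppose that $\kappa=n-2k+2$ is positive, and let $0<\beta<\infty$ and $a=(1+\frac{2}{\beta\kappa})^{-1}$. Then
\[
w^\infty_{at}\preceq w_t^\beta\preceq w_t^\infty,
\]
and the total variation distance between $w_t^\beta$ and $w_t^\infty$ is at most $k^2/(2\beta\kappa)$.
\end{enumerate}
\end{theorem}

The hypothesis in (c) holds whenever $n_1,n_2\geq k$.

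\begin{proof}
Let $\phi$ be increasing, and first let $\beta$ be finite. For $0<a<1$, the family $\mu_t=w^\beta_{at}$ satisfies
\[
mt\,\partial_t\mu_t(\phi)=\mu_t(L_{at}\phi)\leq\mu_t(L_t\phi).
\]
By Lemma~\ref{lem:compare}, $w_t^\beta(\phi)$ is nondecreasing in $t$. If $\beta'<\beta$ and $m'=2/\beta'$, it follows that
\[
mt\,\partial_tw_t^{\beta'}(\phi)\leq m't\,\partial_tw_t^{\beta'}(\phi)=w_t^{\beta'}(L_t\phi),
\]
so $w_t^{\beta'}\preceq w_t^\beta$. This proves (a) for finite $\beta$.

Increasing functions span all functions, so $w^\beta_t$ converges to some probability measure $\nu_t$ as $\beta\to\infty$. By \eqref{eq:forward},
\[
\int_{t_1}^{t_2}w_t^\beta(L_t\phi)\,\frac{dt}{t}=\frac2\beta\big(w^\beta_{t_2}(\phi)-w^\beta_{t_1}(\phi)\big)\to0.
\]
Hence $\nu_t$ is stationary for $L_t$, and so equals $w_t^\infty$, for almost every $t$. Since $\nu_t(\phi)$ is monotone in $t$ and $w_t^\infty(\phi)$ is continuous, they agree for every $t$. This proves (b) and the rest of (a).

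For (c), put $\mu_t=w^\infty_{at}$ and $\ell(S)=|S|$, and let
\[
\mathcal E=\sum_S\mu_t(S)\sum_{i\in[k]\setminus S}at\omega_i\big(\phi(S+i)-\phi(S)\big).
\]
By reversibility, $\mathcal E=\Cov_{\mu_t}(\phi,-L_{at}\ell)$. The function
\[
(-L_{at}\ell-\kappa\ell)(S)=|S|\,(2k-1-|S|)-at\,\omega([k]\setminus S)
\]
is increasing on the subsets of $[k]$. So the FKG inequality gives $\mathcal E\geq\kappa\Cov_{\mu_t}(\phi,\ell)=\kappa\,t\,\partial_t\mu_t(\phi)$. Since $\mu_t(L_{at}\phi)=0$,
\[
\mu_t(L_t\phi)=\Big(\frac1a-1\Big)\mathcal E=\frac m\kappa\,\mathcal E\geq mt\,\partial_t\mu_t(\phi),
\]
and Lemma~\ref{lem:compare} gives $w^\infty_{at}\preceq w^\beta_t$.

Finally, couple $w^\beta_t$ and $w^\infty_t$ so that the two sets are nested. They differ with probability at most
\[
w^\infty_t(\ell)-w^\beta_t(\ell)\leq w^\infty_t(\ell)-w^\infty_{at}(\ell)=\int_{at}^t\Cov_{w_r^\infty}(\ell,\ell)\,\frac{dr}r\leq\frac{k^2}4\log\frac1a\leq\frac{k^2}{2\beta\kappa}.\qedhere
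\]
\end{proof}

\subsection{Returning to the matrices}

Now let $D$ be real and $n>k$. We can then add either real or complex noise, as in the simulations of \cite{marcus}, and the polynomials $\chi_S$ are the same in both cases. Let $\sigma_j(\beta)$ be the $j$th elementary symmetric function of the roots of $f_\beta$. For $\beta=1,2$, this is the expected $j$th elementary symmetric function of the $\lambda_i$.

\begin{corollary}\label{cor:mono}
\begin{enumerate}
\item[(a)] If $D$ has rank $k$ and all its squared generalized singular values are at least $n_1/n$, then $\sigma_1(1)\leq\sigma_1(2)\leq\sigma_1(\infty)$. If they are all at most $n_1/n$, the inequalities are reversed.
\item[(b)] If $D_2=0$ and $n_1\geq k$, then $\sigma_j(1)\leq\sigma_j(2)\leq\sigma_j(\infty)$ for every $j$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\pi_i=u_i^*Pu_i$, so that $\sum_{i\leq n}\pi_i=n_1$, and let $\bar\pi(S)$ be the average of $\pi_i$ over $[n]\setminus S$. By Lemma~\ref{lem:chi} and Theorem~\ref{thm:chain},
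\begin{equation}\label{eq:trace}
\sigma_1(\beta)=n_1-(n-k)\,w^\beta_t(\bar\pi).
\end{equation}
In the first case of (a) we have $\pi_i\geq n_1/n$ for $i\leq k$. So $\bar\pi(S)\leq n_1/n\leq\pi_i$ for $S\subseteq[k]$ and $i\in[k]\setminus S$, which gives $\bar\pi(S+i)\leq\bar\pi(S)$. Now apply Theorem~\ref{thm:mono}(a). The second case is symmetric.

In (b), choose $u_1,\dots,u_{n_1}$ to span the range of $P$. The $j$th elementary symmetric function of the roots of $\chi_S$ is then the mean of $\binom{n_1-H}{j}$, where $H$ counts the elements of $[n_1]$ in a uniform $(n-k)$-subset of $[n]\setminus S$. Enlarging $S\subseteq[k]$ removes elements of $[n_1]$ from the population, which decreases $H$ stochastically. So this mean is increasing in $S$, and Theorem~\ref{thm:mono}(a) applies again.
\end{proof}

\begin{remark}
Since $c_0(\{i\})=n/(n+m)$, we have $w_t^\beta(\{i\})=t\omega_i/(n+m)+O(t^2)$ as $t\to0$, and larger sets have weight $O(t^2)$. So for $\beta\in\{1,2,\infty\}$ and $\theta\to\infty$, equation \eqref{eq:trace} gives
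\[
\sigma_1(\beta)=\frac{kn_1}{n}+\frac{n-k}{(n-1)(n+2/\beta)}\cdot\frac{n_2\|D_1\|^2-n_1\|D_2\|^2}{n\,\theta}+O(\theta^{-2}).
\]
The sum of the finite free roots can therefore lie on either side of $\E\sum_i\lambda_i$. Majorization requires equal sums, so the majorization theorem of \cite{hsw} does not extend to generalized singular values.
\end{remark}

The finite free process depends on $D$ only through the polynomial
\[
p_D(x,y,z)=\det[xI+yD_1^*D_1+zD_2^*D_2],
\]
as shown in \cite{marcus}. One might hope that the same is true of the law of the $\lambda_i$. Our formula shows that it is not.

\begin{corollary}\label{cor:curve}
For $k=n_1=n_2=3$ there are real matrices $D'$ and $D''$ with $p_{D'}=p_{D''}$ for which the values of $\E\{\lambda_1\lambda_2\lambda_3\}$ differ for all sufficiently small $\theta>0$. This holds for both real and complex noise.
\end{corollary}

\begin{proof}
Let $\Omega=\diag(1,2,3)$ and $W=\frac12I+\frac14K$, where $K$ is one of
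\[
K'=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix}
\AND
K''=\begin{bmatrix}0&0&\sqrt2\\0&0&0\\\sqrt2&0&0\end{bmatrix}.
\]
Both $W$ and $\Omega-W$ are positive definite, and we let $D_1$ and $D_2$ be their square roots. Then $p_D=\det[\Delta+\eta K]$, where $\eta=(y-z)/4$ and $\Delta=\diag(\delta_1,\delta_2,\delta_3)$ satisfies $\delta_1+\delta_3=2\delta_2$. For both choices of $K$ this equals $\delta_1\delta_2\delta_3-2\eta^2\delta_2$. In particular, $\det W$ is the same for both.

Here $\omega_i=i$ and $\omega^S\det P[S]=\det W_{S,S}$. Evaluating \eqref{eq:chi} and \eqref{eq:chainformula} at $x=0$ gives
\[
\E\{\lambda_1\lambda_2\lambda_3\}=\frac{3!}{6!}\sum_{S\subseteq[3]}(3-|S|)!\;t^{|S|}\,c_t(S)\det W_{S,S}.
\]
Only the sets of size two distinguish $K'$ from $K''$, and the difference is a nonzero multiple of
\begin{equation}\label{eq:diff}
c_t(\{1,2\})+c_t(\{2,3\})-2c_t(\{1,3\}).
\end{equation}

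We evaluate \eqref{eq:c} as $t\to\infty$ by Laplace's method in the variable $X$ of \eqref{eq:RX}. The density of $X$ is continuous and positive. The function $\sum_i\omega_iR_{ii}$ is bounded away from zero outside any neighborhood of $X=0$, and near that point $R_{[3],[3]}=XX^*+O(\|X\|^4)$. Each row of $X$ has $\beta m=2$ real coordinates. So under the weight $e_t$, the mean of $R_{ii}$ is asymptotic to $m/(t\omega_i)$, and larger principal minors have mean $O(t^{-2})$. Thus
\[
\frac{c_t(S)}{c_t(\emptyset)}=1-\frac mt\sum_{i\in S}\frac1{\omega_i}+o(1/t),
\]
and \eqref{eq:diff} is asymptotic to $m\,c_t(\emptyset)/(3t)$, which is not zero.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

At the level of expected characteristic polynomials, the real, complex and finite free models of generalized singular values are one Markov chain run at the speeds $1/2$, $1$ and $\infty$. We end with the questions that this leaves open.

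\subsection{Random matrix theory}

We have interpolated the polynomial $f_\beta$, and not the joint law of the points. For $k>1$ we have not constructed a point process with expected characteristic polynomial $f_\beta$ for general $\beta$, and we have not proved that $f_4$ is the polynomial of the quaternionic model. Corollary~\ref{cor:curve} shows that an exact formula for the joint law, as sought in \cite{marcus}, must use more information than $p_D$.

Our proofs also use that the noise is Gaussian and has the same variance in both blocks. Marcus's formula for $f_\infty$ needs neither assumption. We do not know whether Theorem~\ref{thm:stable} holds when the two variances differ.

\subsection{Finite free probability}

Is $f_\beta$ real-rooted for every $\beta>0$? The proof in Section~\ref{sec:roots} passes through an exclusion process with $2/\beta$ particles, which has no meaning when $2<\beta<\infty$. A positive answer would give a continuous family of deterministic point processes that joins the real and complex cases to the finite free one.

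\end{document}
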